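# The cost of unknown loads for energy resource coordination in multi-agent integrated energy systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Distributed energy resource coordination (DERC) in multi-agent integrated energy systems (MA-IESs) is usually solved for one load at a time. In this paper, loads are revealed period by period, every change of output has a price, and the benchmark is the best exactly balanced schedule in hindsight. First, a distributed algorithm is given for $n$ agents with $k$ variables each, nonnegative convex costs and compact convex constraints. If each coupling constraint may be missed by a fraction $\varepsilon$ of its range, its competitive ratio is at most $(k+1)(1+2/\varepsilon)$, whatever the numbers of agents, lines and periods. Second, for fixed $k\ge4$, $\varepsilon\ge n^{-1/2}$ and at least $n$ periods, this ratio is optimal up to a constant, even among centralized randomized rules. Third, with exact balance and no limit on the horizon, the optimal ratio is $\Theta(n)$. With 26 cogeneration units per agent, the linear lower bound persists when only the total electricity and gas loads vary and the agents differ by arbitrarily small changes in conversion coefficients. Exactly identical agents of this size admit ratio 27. The lower bounds use zero operating costs and widely different ramping prices within each agent.

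## 1 INTRODUCTION

An MA-IES joins stakeholders who exchange electricity and gas, while each serves its own heat load. Kou et al. [1] modeled the conversion devices of such a system and solved the resulting DERC problem with a distributed accelerated descent (DAD) algorithm. Like the initialization-free methods of [2], DAD converges again after a sudden change of load.

However, convergence says nothing about the cost of following a changing load. Moving a unit causes wear, so a good dispatch depends on loads that have not yet arrived. The usual measure of this difficulty is the competitive ratio: the worst-case ratio between the cost of an online rule and the least cost in hindsight. The model of [1] raises a particular question. It has many agents, but each is small and only two balance equations connect them. Can its competitive ratio be independent of the number of agents, and can prices alone achieve this?

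Constant ratios are known for one decision variable [3] and for identical cogeneration units with start-up costs [4]. Ref. [5] treats discrete heterogeneous units, where deterministic ratios grow with the number of unit types. Ref. [6] obtains a logarithmic ratio for allocating one resource among scalar agents with convex nonincreasing costs. The decentralized method of [7] requires forecasts and smooth, strongly convex costs.

General convex agents lead to convex body and function chasing, which began with [8]. Refs. [9, 10] give ratios linear in the dimension. Applied to an MA-IES, the algorithm of [10] is centralized and has ratio $nk+1$. The square-root lower bounds of [8, 11] let the adversary choose high-dimensional requests, so they do not settle the case of fixed agents and two loads. The closest result with a tolerance is [12]. For packing and covering constraints in weighted $\ell_1$, it obtains ratio $O(\varepsilon^{-1}\log(d/\varepsilon))$, where $d$ bounds the support of a covering constraint. It also shows that a nearly linear dependence on $1/\varepsilon$ is necessary there.

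This paper makes three contributions.

1. A distributed ascending-price (DAP) algorithm has ratio $(k+1)(1+2/\varepsilon)$ for nonnegative convex costs and compact convex local sets, both time-varying. Local constraints hold exactly. Balance equations and linear line limits hold with relative tolerance $\varepsilon$ (Theorem 1).

2. For fixed $k\ge4$ and horizon $T\ge n$, the optimal ratio is $\Theta(1/\varepsilon)$ when $n^{-1/2}\le\varepsilon\le1$. For smaller $\varepsilon$, it lies between constant multiples of $\sqrt n$ and $\sqrt{n\ln 2T}$. With an unlimited horizon and $\varepsilon\le2^{-n}$, it is $\Theta(n)$ (Theorems 1–3).

3. Under exact balance, two scalar loads already force ratio $\Omega(n)$ on sufficiently long inputs. The agents are time-invariant, publicly known, of constant size and almost identical, and each contains slow and fast units (Theorem 4).

Section 2 states the model. Section 3 presents the algorithm and the upper bounds. Section 4 constructs the worst cases, and Section 5 concludes.

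**Notation.** $|\cdot|$ is the Euclidean norm, and $\|\cdot\|_*$ is the dual of a norm $\|\cdot\|$. The expectation $\mathbb E_{v\sim B}$ is uniform over $B$. The range of a function on a compact set is its maximum minus its minimum.

## 2 MA-IES STRUCTURE AND ONLINE DERC MODELING

### 2.1 Basic structure of MA-IES

As in [1], an agent may own generators, gas sources, combined heat and power (CHP) units and electrical boilers (EBs). Its device outputs in period $t$ form a vector $x_{i,t}\in\mathbb R^k$. The initial outputs $x_{i,0}$ are given, and the communication graph is connected.

### 2.2 Online DERC model

#### 2.2.1 Objective function

The cost over $T$ periods is

$$
J=\sum_{t=1}^T\sum_{i=1}^n\Big(f_{i,t}(x_{i,t})+\|x_{i,t}-x_{i,t-1}\|_i\Big). \tag{1}
$$

Here $f_{i,t}$ is the operating cost of agent $i$. Its ramping cost is given by an arbitrary norm $\|\cdot\|_i$.

#### 2.2.2 Local constraints in each agent

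Capacities, CHP operating regions and the local heat balance are collected in

$$
x_{i,t}\in\Omega_{i,t}. \tag{2}
$$

#### 2.2.3 Energy coordination constraints

The agents are coupled by $m$ linear inequalities,

$$
\sum_{i=1}^n A_ix_{i,t}\le d_t. \tag{3}
$$

The electricity and gas balances each give two opposite rows. Further rows can describe linear transmission limits. Row $\ell$ of $A_i$ is denoted by $a_{\ell i}$, and rows that vanish for all agents are deleted.

Let $\operatorname{rg}_{\ell it}$ be the range of $\langle a_{\ell i},\cdot\rangle$ on $\Omega_{i,t}$. Each row has a known capacity $C_\ell>0$ such that

$$
\sum_i\operatorname{rg}_{\ell it}\le C_\ell\quad\text{for all }t. \tag{4}
$$

The two rows of a balance equation have the same capacity.

### 2.3 Competitive formulation

An online rule chooses the outputs of period $t$ after seeing $f_{i,t}$, $\Omega_{i,t}$ and $d_t$, without seeing later data. It has *tolerance* $\varepsilon\in[0,1]$ if it satisfies (2) and exceeds no row $\ell$ of (3) by more than $\varepsilon C_\ell$. The benchmark OPT is the minimum of (1) subject to (2) and (3), with no tolerance.

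A possibly randomized rule has ratio $R$ if $\mathbb EJ\le R\cdot\mathrm{OPT}$ on every input. Let $R_k(n,\varepsilon,T)$ be the best ratio attainable for all systems on inputs of length at most $T$. The value $T=\infty$ allows all finite lengths.

**Remark 1.** The lower bounds need only a special case of the model in [1], called a *heat-coupled system* below. Each variable is the heat output of an EB or a back-pressure CHP unit and lies in a fixed interval. The outputs of an agent sum to its heat load. The electricity and gas flows of a unit are proportional to its heat output. Operating costs are zero, the norms are weighted $\ell_1$ norms, and there are no line limits.

## 3 DISTRIBUTED ALGORITHM FOR THE ONLINE DERC

### 3.1 Preliminary and assumption

**Assumption 1.**

(a) Every $\Omega_{i,t}$ is compact and convex.

(b) Every $f_{i,t}$ is continuous, convex and nonnegative on $\Omega_{i,t}$.

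(c) Constraints (2) and (3) have a common solution in every period.

By translation, $x_{i,0}=0$ throughout this section.

Consider first one decision maker in $\mathbb R^k$, with norm $\|\cdot\|$ and dual unit ball $B$. Let $F_1,F_2,\dots$ be continuous convex functions on nonempty compact convex domains. Put $x_0=0$, $U_0=0$ and

$$
U_t(v)=\min_{x_1,\dots,x_t}\Big\{\sum_{s\le t}\big(F_s(x_s)+\|x_s-x_{s-1}\|\big)-\langle v,x_t\rangle\Big\}. \tag{5}
$$

This function is concave and Lipschitz on $\mathbb R^k$, and $U_T(0)$ is the least cost in hindsight. Wherever $U_t$ is differentiable, every minimizing path ends at $y_t(v)=-\nabla U_t(v)$. The point

$$
\bar x_t=\mathbb E_{v\sim B}\,y_t(v) \tag{6}
$$

is Sellke's functional Steiner point. It lies in the domain of $F_t$, and adding constants to the $F_s$ does not change it. The next lemma is due to [10]. Its proof is included because the individual steps are used later.

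**Lemma 1.** We have $\sum_tF_t(\bar x_t)\le U_T(0)$. If all $F_t$ are nonnegative, then also $\sum_t\|\bar x_t-\bar x_{t-1}\|\le kU_T(0)$.

**Proof.** For $v\in B$, we have $\|x_t-x_{t-1}\|\ge\langle v,x_t-x_{t-1}\rangle$. Hence, for almost every $v\in B$,

$$
\Delta_t(v):=U_t(v)-U_{t-1}(v)\ge F_t(y_t(v)). \tag{7}
$$

Convexity of $F_t$, concavity of $U_T$ and $\mathbb Ev=0$ give

$$
\sum_tF_t(\bar x_t)\le\mathbb EU_T(v)\le U_T(0).
$$

If $F_t\ge0$, then $\Delta_t\ge0$ on all of $B$ by continuity. Let $\nu$ be the outer Euclidean unit normal at $v\in\partial B$, so that $\|\nu\|=\langle v,\nu\rangle$. The divergence theorem gives

$$
\|\bar x_t-\bar x_{t-1}\|
=\frac{\big\|\int_{\partial B}\Delta_t\nu\,dS\big\|}{\operatorname{vol}B}
\le k\int_{\partial B}\Delta_t\,\frac{\langle v,\nu\rangle\,dS}{k\operatorname{vol}B}.
$$

The last measure is a symmetric probability measure. Summing over $t$ and using concavity of $U_T$ proves the second claim. ∎

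### 3.2 Distributed ascending-price algorithm

Suppose that the prices $\lambda_1,\dots,\lambda_{t-1}\in\mathbb R^m_+$ have been fixed, and let $\lambda$ be a trial value of $\lambda_t$. Agent $i$ forms (5) from its own norm and the functions

$$
F_s(x)=f_{i,s}(x)+\langle\lambda_s,A_ix\rangle,\qquad x\in\Omega_{i,s},\quad s\le t.
$$

Denote the result by $U_{i,t}(v;\lambda)$ and the corresponding point (6) by $x_{i,t}(\lambda)$. Write $B_i$ for the agent's dual unit ball. The price increments are fixed:

$$
\gamma_\ell=\frac{\varepsilon}{k\max_i\|a_{\ell i}\|_{i,*}}.
$$

**Algorithm 1** DAP algorithm in period $t$

1. Set $\lambda=0$.
2. Each agent computes $x_{i,t}(\lambda)$. The residual $r(\lambda)=\sum_iA_ix_{i,t}(\lambda)-d_t$ is summed and shared along a spanning tree.
3. If $r_\ell(\lambda)>\varepsilon C_\ell$ for some $\ell$, take the first such row, increase its price by $\gamma_\ell$, and return to step 2.
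4. Otherwise, record $\lambda_t=\lambda$ and dispatch $x_{i,t}=x_{i,t}(\lambda_t)$.

**Remark 2.** An agent uses only its own history and the public prices. Trial responses are computed but never dispatched. The local computation (6) is assumed exact, and its running time is not studied here.

**Theorem 1.** Under Assumption 1, let $0<\varepsilon\le1$. Algorithm 1 stops in every period, has tolerance $\varepsilon$, and satisfies

$$
J\le(k+1)\Big(1+\frac2\varepsilon\Big)\mathrm{OPT}. \tag{8}
$$

It makes at most $2\,\mathrm{OPT}/(\varepsilon\min_\ell\gamma_\ell C_\ell)$ price increments in total. If (3) consists only of balance equations, its operating cost is at most $3\,\mathrm{OPT}$.

**Proof.**

**Step 1: A bounded potential.** Define

$$
\Phi_t(\lambda)=\sum_i\mathbb E_{v\sim B_i}U_{i,t}(v;\lambda)-\langle\lambda,d_t\rangle-\sum_{s<t}\langle\lambda_s,d_s\rangle .
$$

Insert the first $t$ periods of an optimal schedule $x^*$ into (5). The terms containing $v$ have mean zero, and the price terms have a nonpositive sum by (3). Therefore

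$$
\Phi_t(\lambda)\le\mathrm{OPT}\quad\text{for all }\lambda\ge0. \tag{9}
$$

Since $f_{i,t}\ge0$, inequality (7) gives

$$
\Phi_1(0)\ge0,\qquad \Phi_t(0)\ge\Phi_{t-1}(\lambda_{t-1})\quad(t\ge2). \tag{10}
$$

**Step 2: Every increment raises the potential.** By (5),

$$
U_{i,t}(v;\lambda)=U_{i,t}(v-A_i^{\mathsf T}\lambda;0).
$$

Differentiation under the expectation gives $\nabla\Phi_t=r$. The identity also shows that $x_{i,t}(\lambda)$ is the average of one fixed $\Omega_{i,t}$-valued function over $B_i-A_i^{\mathsf T}\lambda$.

For $\|u\|_{i,*}\le2$, the set $B_i\cap(B_i+u)$ contains $u/2+(1-\|u\|_{i,*}/2)B_i$. Thus the uniform distributions on $B_i$ and $B_i+u$ have total variation distance at most $k\|u\|_{i,*}/2$.

During an increment in row $\ell$, this distance is at most $\varepsilon/2$ for every agent. By (4), $r_\ell$ changes by at most $\varepsilon C_\ell/2$, so it stays above $\varepsilon C_\ell/2$. The increment therefore raises $\Phi_t$ by at least $\varepsilon\gamma_\ell C_\ell/2$.

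Together with (9) and (10), this proves termination, the bound on the number of increments, and

$$
\Lambda:=\sum_t\sum_\ell C_\ell\lambda_{\ell,t}\le\frac2\varepsilon\,\mathrm{OPT}. \tag{11}
$$

**Step 3: The cost.** Subtract from each price term its minimum on $\Omega_{i,t}$. The responses do not change, and the resulting functions satisfy

$$
0\le f_{i,t}\le\tilde F_{i,t}\le f_{i,t}+\sum_\ell\lambda_{\ell,t}\operatorname{rg}_{\ell it}.
$$

Let $J_i$ and $J_i^*$ be the costs of agent $i$ under Algorithm 1 and under $x^*$. Lemma 1 gives

$$
J_i\le(k+1)\Big(J_i^*+\sum_{t,\ell}\lambda_{\ell,t}\operatorname{rg}_{\ell it}\Big).
$$

Hence $J\le(k+1)(\mathrm{OPT}+\Lambda)$, and (8) follows from (11).

Finally, summing the first claim of Lemma 1 over the agents gives

$$
\sum_{i,t}f_{i,t}(x_{i,t})+\sum_t\langle\lambda_t,r(\lambda_t)\rangle\le\mathrm{OPT}.
$$

For balance equations, $|r_\ell(\lambda_t)|\le\varepsilon C_\ell$. The operating cost is then at most $\mathrm{OPT}+\varepsilon\Lambda\le3\,\mathrm{OPT}$. ∎

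### 3.3 Comparison with exact coordination

The DAP algorithm pays for the dimension of one agent only. Without a tolerance, the available bounds depend on $n$. The first bound below is that of [10]. The second adapts the Euclidean finite-horizon bound of [9, 10] to sums of arbitrary norms.

**Theorem 2.** Under Assumption 1,

$$
R_k(n,0,T)\le\min\big\{nk+1,\ 1+10k\sqrt{n\ln 2T}\big\}.
$$

**Proof.** Apply (5) in $\mathbb R^{nk}$, with norm $\sum_i\|x_i\|_i$ and with $F_t=\sum_if_{i,t}$ restricted to (2) and (3). Lemma 1 gives the first bound.

For the second, replace the uniform distribution in (6) by independent $v_i\in B_i$ with densities $p_i\propto(1-\|v_i\|_{i,*})^2$. The proof that the operating cost is at most OPT is unchanged.

The vectors $s_i=\nabla\ln p_i(v_i)$ are independent and symmetric. Almost surely $\|s_i\|_i=2/(1-\rho)$, where $\rho=\|v_i\|_{i,*}$ has density proportional to $\rho^{k-1}(1-\rho)^2$. Thus

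$$
\mathbb E\|s_i\|_i^2=2(k+1)(k+2)\le12k^2 .
$$

Integration by parts gives $\bar x_{i,t}-\bar x_{i,t-1}=\mathbb E[\Delta_ts_i]$. Choose $u_{i,t}\in B_i$ attaining the norm of this vector, and put $Z_t=\sum_i\langle u_{i,t},s_i\rangle$. We have $\Delta_t\ge0$ and $\sum_t\Delta_t=U_T(v)\le2\,\mathrm{OPT}$. The ramping cost is therefore

$$
\mathbb E\sum_t\Delta_tZ_t\le2\,\mathrm{OPT}\cdot\mathbb E\max_t|Z_t|.
$$

Multiplying the $s_i$ by independent random signs preserves their law. The maximal inequality for sums of random signs then gives

$$
\mathbb E\max_t|Z_t|\le\sqrt{2\ln2T}\;\mathbb E\Big(\sum_i\|s_i\|_i^2\Big)^{1/2}\le5k\sqrt{n\ln2T}.\qquad∎
$$

**Remark 3.** If all agents have identical data and initial states, ratio $k+1$ is possible with $\varepsilon=0$. Averaging over the agents shows that some optimal schedule treats them equally. Lemma 1 can then be applied to one agent with load $d_t/n$.

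## 4 CASE STUDIES

The three cases below are analytical. Case 1 is an auxiliary game. Case 2 realizes it through fluctuating heat loads. Case 3 realizes it when only the two traded loads fluctuate.

### 4.1 Case 1: A game with many time scales

Call a matrix $H$ with $b$ rows and entries $\pm1$ *$\rho$-flat* if every $r\in[-1,1]^b$ can be written as

$$
r=Hy,\qquad \|y\|_1\le4\sqrt b,\qquad\|y\|_\infty\le\rho. \tag{12}
$$

For $b$ a power of two, the Sylvester–Hadamard matrix is 1-flat, with $y=H^{\mathsf T}r/b$. A smaller $\rho$ comes from the standard Kashin representation; see [13].

We use the following consequence of the fourth-moment bound and Hölder's inequality: a linear combination $S$ of independent random signs satisfies $\mathbb E|S|\ge(\mathbb ES^2/3)^{1/2}$.

**Lemma 2.** There is an absolute integer $\kappa\ge2$ such that, for every $b$, some $b\times\kappa b$ sign matrix is $4/(\kappa\sqrt b)$-flat.

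**Proof.** Choose the entries independently at random. For a unit vector $u$, the number $g(u)=\|H^{\mathsf T}u\|_1/(\kappa b)$ is an average of $\kappa b$ independent subgaussian variables with mean in $[1/\sqrt3,1]$. It lies outside $[1/2,3/2]$ with probability at most $2e^{-c\kappa b}$, where $c>0$ is absolute.

The unit sphere has a $1/8$-net of size at most $17^b$. For large $\kappa$, some $H$ therefore has $1/2\le g\le3/2$ on the net. Since $g$ is a seminorm, it follows first that $g\le2$ on the sphere, and then that $g\ge1/4$ there.

Comparing support functions, $H[-1,1]^{\kappa b}$ contains the Euclidean ball of radius $\kappa b/4$. Since $|r|\le\sqrt b$, (12) follows. ∎

Fix $K\ge1$ and a $\rho$-flat matrix with rows $H_1,\dots,H_b$. Put

$$
L_j=\lceil j/4\rceil^2,\qquad N_0=1,\qquad N_j=bL_jN_{j-1}.
$$

A player controls a scalar $z$ and vectors $y^1,\dots,y^K$. A move costs

$$
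|\Delta z|+\sum_{j=1}^KN_{j-1}\|\Delta y^j\|_1. \tag{13}
$$

The game is one block of level $K$. A block of level $j\ge1$ consists of $bL_j$ consecutive blocks of level $j-1$, called its children. Each row $H_q$ is assigned to $L_j$ children in a fixed order. Each child receives the label $\pm H_q$ with an independent fair sign.

A block of level 0 is a *pulse*, so a block of level $j$ contains $N_j$ pulses. A pulse makes two successive requests:

$$
z\ge1+\sum_{j=1}^K\langle\sigma^j,y^j\rangle,\qquad\text{then}\qquad z\le0. \tag{14}
$$

Here $\sigma^j$ is the label of the level-$(j-1)$ block containing the pulse. A label is revealed when its block begins.

The game combines two earlier ideas. Hadamard requests appear in [11, 12]. Adding a fixed amount to the ratio at each time scale comes from unfair metrical task systems [14, 15]. The game serves as a tool here, and no priority is claimed for its consequences for unrestricted convex chasing.

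**Lemma 3.**

(a) Suppose that an online player has bounded positions and meets every request within $1/4$. From any starting position, its expected cost is at least $N_K/2$.

(b) In hindsight, there is a path from the origin back to the origin that meets every request with equality and has expected cost at most $320N_K/(K\sqrt b)$. It satisfies $|z|\le2^K$ and $\|y^j\|_\infty\le2^{K-j}\rho$.

**Proof.**

**Step 1: The online cost.** Between the two requests of a pulse, $z$ moves by at least

$$
\tfrac12+\sum_j\langle\sigma^j,y^j\rangle,
$$

where the $y^j$ are taken at the first request.

Consider a level-$(j-1)$ block with label $\sigma$. Let $y^j_-$ be the value of $y^j$ just before the block, and let $V$ be its $\ell_1$ movement during the block. The sum of $\langle\sigma,y^j\rangle$ over the pulses of the block is at least

$$
N_{j-1}\big(\langle\sigma,y^j_-\rangle-V\big).
$$

The first term has mean zero, because the sign of $\sigma$ is independent of $y^j_-$. The second is cancelled by the charge for $y^j$ in (13). Summing over all blocks and levels proves (a).

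**Step 2: The path in hindsight.** Give the top block amplitude 1. In a level-$j$ block of amplitude $a$, let $S_q$ be the sum of the $L_j$ signs attached to $H_q$. Put $r_q=-\operatorname{sign}S_q$, with $\operatorname{sign}0=0$. Throughout the block, set $y^j$ equal to $a$ times the vector in (12).

A child labeled $\pm H_q$ receives amplitude

$$
a\pm\langle H_q,y^j\rangle=a(1\pm r_q)\in[0,2a].
$$

The amplitude of a pulse then equals the right side of its first request. Set $z$ to that amplitude and then to zero. All requests hold with equality, and the stated bounds on $z$ and $y^j$ follow.

**Step 3: Its cost.** Charge each level-$j$ block for moving $y^j$ from zero and back, and for its children. Let $N_jE_j$ be the expected charge per unit amplitude, so $E_0=2$.

The amplitudes of the children sum to $a(bL_j-\sum_q|S_q|)$. They are independent of the signs inside the children. Hence

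$$
E_j\le(1-\theta_j)E_{j-1}+\frac8{\sqrt b\,L_j},\qquad\theta_j=\frac{\mathbb E|S_1|}{L_j}.
$$

For $1\le j\le4$, we have $\theta_j=1$ and $\sqrt b\,E_j\le8$. For $j\ge5$, we have $j/4\le\sqrt{L_j}\le2j/5$, and thus $\theta_j\ge(3L_j)^{-1/2}\ge1.4/j$. Induction gives

$$
\sqrt b\,E_j\le\frac{320}{j-1}\Big(1-\frac{1.4}j\Big)+\frac{128}{j^2}\le\frac{320}j.
$$

Taking $j=K$ proves (b). ∎

### 4.2 Case 2: Fluctuating heat loads

**Theorem 3.** There is an absolute constant $c_0>0$ such that, for $k\ge4$ and $0\le\varepsilon\le1$,

$$
R_k(n,\varepsilon,T)\ge c_0\min\{\sqrt n,\ 1/\varepsilon\}\qquad(T\ge n), \tag{15}
$$

$$
R_k(n,\varepsilon,\infty)\ge c_0\min\Big\{n,\ \sqrt{n\ln\big(1+\tfrac1{n\varepsilon^2}\big)}\Big\}. \tag{16}
$$

Here $1/0=\infty$. Both bounds hold for heat-coupled systems with four EBs per agent.

**Proof.**

**Step 1: One agent per variable.** Use the game with the matrix of Lemma 2. Assign an agent to each scalar variable $u_i$ of the game. Let $c_i$ be the bound on $|u_i|$ in Lemma 3(b).

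The agent has four EBs, each with heat output in $[0,2c_i]$. One is slow. Its output is $c_i+u_i$, it consumes 2 units of electricity per unit of heat, and its ramping price is the weight of $u_i$ in (13). The other three are fast. They consume 1, 2 and 3 units of electricity per unit of heat, and have a small ramping price $\eta>0$. Initially $u_i=0$.

For a given $u_i$, consumption is least when the fast units are filled in order of efficiency:

| Heat load | Least electricity consumption |
|---|---|
| $2c_i$ | $3c_i+u_i$ |
| $4c_i$ | $6c_i$ |
| $6c_i$ | $11c_i-u_i$ |

**Step 2: Requests become loads.** Each request (14) has the form $\sum_is_iu_i\le\tau$ with $s_i\in\{1,0,-1\}$. Give agent $i$ the heat load $(4-2s_i)c_i$. Set the available electricity to $\tau$ plus the sum of the corresponding constant terms in the table.

Take the installed electrical capacity as the row capacity:

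$$
C=16\sum_ic_i\le80\cdot2^K\sqrt b .
$$

A dispatch with tolerance $\varepsilon$ meets the request within $\varepsilon C$. If $\varepsilon C\le1/4$, Lemma 3(a) gives $\mathbb EJ\ge N_K/2$.

The path of Lemma 3(b), with least consumption, balances every period exactly. For sufficiently small $\eta$, it gives $\mathbb E\,\mathrm{OPT}\le322N_K/(K\sqrt b)$. Every rule therefore has ratio at least

$$
K\sqrt b/644. \tag{17}
$$

**Step 3: Parameters.** Put $n'=\lfloor(n-1)/\kappa\rfloor$ and $P=1/(320\varepsilon)$. The construction requires $Kb\le n'$ and $4^Kb\le P^2$. Unused agents receive zero capacity.

If $n'=0$ or $P<2$, both claims follow from $R_k\ge1$ when $c_0$ is small enough. The latter inequality holds because a heat load can force a unique move.

Otherwise, take $K=1$ and $b=\min\{n',\lfloor P^2/4\rfloor\}$. The input has $2b\le n$ periods, so (17) proves (15). It also proves (16) when $P^2\le4n'$, since the minimum in (16) is at most $1/\varepsilon$.

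When $P^2>4n'$, take

$$
K=\min\{n',\lfloor\log_4(P^2/n')\rfloor\},\qquad b=\lfloor n'/K\rfloor .
$$

Then $K\sqrt b\ge\sqrt{Kn'/2}$, which proves (16). ∎

### 4.3 Case 3: Two scalar loads

In Case 2, each period reveals $n$ heat loads. One might expect a much smaller ratio when the agents never change and only two numbers are revealed. The next lemma shows that two numbers can select any row of a sparse matrix. The loads determine which unit of each agent supplies the marginal heat, and the coefficients of that unit store a matrix entry.

**Lemma 4.** Let $G\in[-1,1]^{M\times n}$ have at most $\nu$ nonzero entries per column. Fix nominal electricity and gas coefficients $\mu_E,\mu_G>0$ and a number $0<\delta<\min\{\mu_E,\mu_G\}$. There are $n$ agents with the following properties.

Each has $2\nu+2$ back-pressure CHP units with heat outputs in $[0,2]$, and a constant heat load $2\nu+2$. All conversion coefficients are within $\delta$ of their nominal values. Write the output of the first unit of agent $i$ as $1+u_i$. For every row $G_q$ and number $\tau$, there is a pair of electricity and gas loads such that:

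(a) every dispatch meeting these loads satisfies $\langle G_q,u\rangle\ge\tau$;

(b) every $u\in[-1,1]^n$ with $\langle G_q,u\rangle=\tau$ extends to a dispatch meeting them exactly.

**Proof.** A unit of type $(\alpha,\beta)$ and heat output $h$ produces electricity $(\mu_E+\delta'\alpha)h$ and consumes gas $(\mu_G+\delta'\beta)h$, where $\delta'=\delta/(2M+1)$. Total heat is constant. Choosing the two loads is therefore equivalent to prescribing

$$
\mathcal A=\sum\alpha h,\qquad\mathcal B=\sum\beta h,
$$

where the sums run over all units.

The first two units of each agent have type $(0,0)$. Call the second one neutral. For each nonzero entry $G_{pi}$, give agent $i$ a pair of units of types

$$
(-G_{pi}+2p,\ 2),\qquad(-G_{pi}-2p,\ -2).
$$

Complete the list to $\nu$ pairs using $p=0$ and $G_{0i}=0$.

Fix $q\in\{1,\dots,M\}$, and call $\alpha-q\beta$ the score of a unit. In a pair with $p\ne q$, one score is at least 1 and the other is at most $-1$. In a pair with $p=q$, both scores equal $-G_{qi}$.

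For a given $u_i$, the total score $\sum(\alpha-q\beta)h$ of the agent is maximized by filling its other units in decreasing order of score. In every pair with $p\ne q$, put the higher-scoring unit at 2 and the other at 0. Complete the dispatch as follows:

| Case | Neutral unit | Each unit of pair $q$ |
|---|---|---|
| $G_{qi}=0$ | $1-u_i$ | no such pair |
| $G_{qi}<0$ | $0$ | $(3-u_i)/2$ |
| $G_{qi}>0$ | $2$ | $(1-u_i)/2$ |

This dispatch meets the heat load and respects the order of scores, so it is a maximizer. Its total score is $\pi_{qi}+G_{qi}u_i$ for a constant $\pi_{qi}$. Its sum $\sum\beta h$ is a constant $\pi'_{qi}$, because the contributions of pair $q$ cancel.

Choose the loads so that

$$
\mathcal B=\sum_i\pi'_{qi},\qquad\mathcal A-q\mathcal B=\sum_i\pi_{qi}+\tau .
$$

Maximality gives (a), and the displayed dispatch gives (b). ∎

**Theorem 4.** Let $n\ge3$, and let $\mu_E,\mu_G,\delta$ be as in Lemma 4. There are heat-coupled systems of $n$ agents, with 26 CHP units per agent and constant heat loads, in which the agents differ only in their conversion coefficients. These coefficients are within $\delta$ of their nominal values. Only the total electricity and gas loads vary, and both must be met exactly.

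(a) For one such system, every randomized online rule has ratio $\Omega(n)$ when the horizon is unlimited.

(b) For another, every such rule has ratio $\Omega(\sqrt{n/\ln n})$ on inputs of length $n^{O(1)}$. Its ramping prices differ by a factor of at most $n^{O(1)}$.

**Proof.**

**Step 1: Sparse equations.** Use the game with a Sylvester–Hadamard matrix of order $b$. Introduce the variables of the fast Hadamard transform of each $y^j$. There are $\log_2b$ layers of $b$ variables, and each variable is the sum or difference of two variables in the previous layer.

List the resulting values $\langle H_q,y^j\rangle$ as $o_1,\dots,o_{Kb}$. Add variables $a_1,\dots,a_{Kb}$, put $a_0=1$, and provide the alternative equations

$$
a_p=a_{p-1}+s\,o_p\quad(s=-1,0,1),\qquad z=a_{Kb},\qquad z=0 .
$$

The first request in (14), as an equality, is represented by all transform equations, one equation for each $a_p$, and $z=a_{Kb}$. Exactly $K$ of the chosen coefficients $s$ are nonzero. The second request is represented by $z=0$.

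There are $Kb(2+\log_2b)+1$ variables. Assume that this number is at most $n$. Each variable occurs in at most six equations of the whole list, and hence in at most twelve inequalities when each equation is written as two.

Suppose that the equations representing a request hold within $\zeta=1/(4n)$. Each $o_p$ that is used then has error at most $(b-1)\zeta$. The request therefore holds within

$$
\big(K(b-1)+Kb+1\big)\zeta\le1/4. \tag{18}
$$

**Step 2: The system.** Denote all the variables by $\xi_i$. Along the path of Lemma 3(b), they are bounded in absolute value by $Y=2^Kb$. Give $z$ and the coordinates of the $y^j$ their weights $w_i$ from (13). Give every auxiliary variable the weight $w_i=\omega:=1/(6n^2Y)$.

Put $\Gamma=YN_K$ and $u_i=w_i\xi_i/\Gamma$. The path then has $|u_i|\le1$. Rewrite each inequality in terms of $u$ and multiply it by $\omega/\Gamma$. Its nonzero coefficients become $\pm\omega/w_i\in[-1,1]$.

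Apply Lemma 4 to this matrix with $\nu=12$, adding zero columns if needed. Start every unit at output 1. Give the first unit of every agent the ramping price $\Gamma$, and all other units the price $\eta$ chosen below. Moving $\xi_i$ now costs $w_i|\Delta\xi_i|$ at the first unit of agent $i$.

A *sweep* presents, one per period, the loads for all inequalities representing the current request. It has at most $2n$ periods. Replace each request of the game by

$$
Q=16n^2\Gamma N_K/\omega
$$

sweeps. The input has length at most $T=4nQN_K$. Set $\eta=1/(100n^2T)$.

**Step 3: The benchmark.** Follow the path of Lemma 3(b). Update the auxiliary variables when a request begins, and keep $\xi$ fixed during its sweeps. Lemma 4(b) supplies an exactly balanced dispatch in every period.

The auxiliary variables cost at most $\omega(2N_K+1)\cdot2nY\le N_K/n$. The fast units cost at most $50n(T+1)\eta\le1/n$. These bounds include a final return to the initial state. Since $K\sqrt b\le n$,

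$$
\mathbb E\,\mathrm{OPT}\le\frac{322N_K}{K\sqrt b}.
$$

**Step 4: The online cost.** Fix an online dispatch rule. Call a sweep *quiet* if the $\ell_1$ movement of $\xi$ during it is at most $\zeta$. By Lemma 4(a), each inequality holds at some time in the sweep. Its coefficients in $\xi$ lie in $\{0,\pm1\}$. At the end of a quiet sweep, all current equations therefore hold within $\zeta$, and (18) applies.

Define a player for the game as follows. On receiving a request, it simulates the $Q$ sweeps and adopts the values of $z,y^1,\dots,y^K$ at the end of the first quiet sweep. By the triangle inequality, it pays no more than the dispatch rule has paid up to that time.

If some request has no quiet sweep, the dispatch rule pays at least

$$
Q\omega\zeta=4n\Gamma N_K
$$

during that request. The player then freezes the $y^j$ and meets this and all later requests with equality by moving $z$. The frozen coordinates have absolute value at most $\Gamma$, so $|z|\le n\Gamma$. At most $2N_K$ requests remain, and together they cost at most $4n\Gamma N_K$.

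In either event, the player is online, meets every request within $1/4$, and pays at most $J$. Lemma 3(a) gives $\mathbb EJ\ge N_K/2$. The ratio is therefore at least $K\sqrt b/644$.

**Step 5: Parameters.** For (a), take $b=1$ and $K=\lfloor(n-1)/2\rfloor$.

For (b), take $K=1$ and the largest power of two $b$ with $b(2+\log_2b)+1\le n$. Then $b=\Omega(n/\ln n)$, and $\Gamma$, $T$ and $1/\eta$ are polynomially bounded in $n$. ∎

**Remark 4.** If all conversion coefficients are set to their nominal values, Remark 3 gives ratio 27. Under exact balance, an arbitrarily small difference between agents can thus raise the optimal ratio from a constant to order $n$.

**Remark 5.** With an unlimited horizon, the lower bounds also hold for rules with an exact forecast of any fixed length $W$. After the periods representing each request, repeat the last input $W$ times. The decisions used to define the game player then see no later request, and the benchmark pays nothing more.

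An additive constant in the definition of the ratio does not help either. Independent copies of the input can be concatenated, because the benchmark returns to its initial state and the online bound holds from any state.

## 5 CONCLUSION

For convex agents of bounded dimension, the cost of unknown loads depends on how accurately the coupling constraints must be met. With relative tolerance $\varepsilon$, local responses to ascending prices achieve ratio $O(1/\varepsilon)$ for any number of agents and linear line limits. This order is optimal once $n\ge\varepsilon^{-2}$, $T\ge n$ and $k\ge4$. With exact balance and an unlimited horizon, the optimal ratio is linear in $n$, even for almost identical CHP agents driven by two scalar loads.

The lower bounds are worst-case statements. They use zero operating costs and both slow and fast units. By Theorem 2, a linear ratio also requires exponentially long inputs. For an unlimited horizon, a gap remains between (16) and the upper bound $O(\min\{n,1/\varepsilon\})$ when $2^{-n}<\varepsilon<n^{-1/2}$. The best dependence on $\varepsilon$ under constant heat loads, and the effect of 0–1 commitment variables, are also left open.

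## LIST OF ABBREVIATIONS

| Abbreviation | Meaning |
|---|---|
| CHP | Combined heat and power |
| DAD | Distributed accelerated descent |
| DAP | Distributed ascending-price |
| DERC | Distributed energy resource coordination |
| EB | Electrical boiler |
| MA-IES | Multi-agent integrated energy system |
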